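\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcy}{\mathcal{Y}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\ex}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Resolution Limit of Frequency Estimation\\ with Random Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential sum is stably determined by $N$ consecutive samples if its frequencies are separated by $\Delta/N$ with $\Delta>2$. For worst-case amplitudes the constant $2$ cannot be lowered. We find the corresponding constant for random amplitudes. The frequencies are deterministic, their number may be proportional to $N$, and the number of snapshots is fixed. The directions of the amplitude vectors, referred to the central sample, are independent with an arbitrary common law $\nu$. The limit is $1+\max_E\nu(E)/\dim E$, where $E$ runs over real subspaces. Above it, with high probability, a Lipschitz bound holds against all equally separated sums, with a constant at most polynomial in $N$. Below it, uniqueness fails with high probability for equispaced frequencies. The limit equals $3/2$ for one snapshot with uniform phases and $1+1/(2K)$ for $K$ nondegenerate complex Gaussian snapshots. In these cases the Lipschitz constant is at most $\exp(C\sqrt{\log N})$, and for $\Delta<2$ the order $\sqrt{\log N}$ is sharp.
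\end{abstract}
\textbf{AMS subject classifications.} 65T40, 42C15, 60B20, 94A12

\section{Introduction}

How close two spectral lines may be before they can no longer be told apart is a basic question of signal processing. We study it for signals of the form
\[ f(k)=\sum_{y\in Y}c_ye^{2\pi iyk},\qquad k=-n,\dots,n,\qquad N=2n+1. \]
The frequencies form a finite set $Y\subset\T=\R/\Z$, and $c_y\in\C^K\setminus\{0\}$ collects the amplitudes of $y$ in $K$ snapshots. The classical case is $K=1$. If the frequencies are separated by $\Delta/N$, there can be about $N/\Delta$ of them.

Diederichs \cite{Die} proved that this problem is well-posed for $\Delta\geq6$: the distance between the samples of two separated sums controls the distance between their parameters. Hockmann and Kunis \cite{HK} reached $\Delta>4$, and subspace methods are stable for every $\Delta>2$, see \cite{Moi,LF}. No bound that is uniform in the amplitudes can go below $2$, see \cite{Die,Moi}. The counterexamples, however, need amplitudes that are carefully aligned over many neighboring frequencies. Amplitudes produced by unrelated sources rarely look like this.

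In this paper we determine the resolution limit when the amplitudes are random and the frequencies remain arbitrary. Suppose that the directions $c_y/|c_y|$ are independent with a common law $\nu$. Two numbers govern the problem,
\begin{equation}\label{eqTheta}
\theta=\max_{E\neq\{0\}}\frac{\nu(E)}{\dim E},\qquad d=\min\{\dim E:\nu(E)>0\},
\end{equation}
where $E$ runs over \emph{real} linear subspaces. Note that $\theta\leq1/d\leq1$. Let $\kappa$ be the best constant in an inequality of Diederichs' type between $f$ and all other separated sums. For fixed $K$, $\nu$ and $\Delta$, and with probability tending to one as $N\to\infty$, we prove the following.
\begin{center}
\begin{tabular}{ll}
$1<\Delta<1+\theta$ & the samples do not determine $f$,\\[2pt]
$1+\theta<\Delta<1+1/d$ & $N^c\leq\kappa\leq N^C$,\\[2pt]
$1+1/d<\Delta<2$ & $e^{c\sqrt{\log N}}\leq\kappa\leq N^{o(1)}$,\\[2pt]
$2<\Delta$ & $\kappa\leq C$.
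\end{tabular}
\end{center}
The upper bounds hold for every separated frequency set chosen independently of the amplitudes. The negative statements hold for equispaced frequencies. In the third line, $N^{o(1)}$ improves to $e^{C\sqrt{\log N}}$ under a small ball condition on $\nu$. For a single snapshot with uniform phases, the limit therefore drops from $2$ to $3/2$, at a cost smaller than any power of $N$.

Section \ref{secCount} explains where $\theta$ comes from and relates it to earlier work. Section \ref{secLoc} reduces well-posedness to a bound on one singular value, and Section \ref{secSing} proves that bound. Section \ref{secWell} contains the well-posedness theorem, its sharpness, and an error estimate for the MUSIC algorithm.

We write $\ex(x)=e^{2\pi ix}$. On $\T$, the symbol $|x-y|$ is the wrap-around distance. The letters $c,C$ denote positive constants, and $a\lesssim b$ means $a\leq Cb$. Constants may depend on the fixed parameters of a statement. They never depend on $N$, on the window size $W$ used below, on the frequencies or on the amplitudes. Throughout, $N$ is sufficiently large.

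\section{Connection to Parameter Counting}\label{secCount}

Since the frequencies are real, it is natural to treat the amplitudes as real vectors too. The sums with amplitudes $\operatorname{Re}c_y$ and $\operatorname{Im}c_y$ are
\[ \tfrac12\big(f(k)+\overline{f(-k)}\big)\qquad\text{and}\qquad\tfrac1{2i}\big(f(k)-\overline{f(-k)}\big). \]
Passing from $f$ to this pair preserves the Euclidean norm of the samples. From now on we therefore consider
\[ f(k)=\sum_{y\in Y^f}a_y\ex(yk),\quad a_y\in\R^m\setminus\{0\},\qquad \|f\|_N^2=\frac1N\sum_{|k|\leq n}|f(k)|^2 . \]
Here $m=2K$ for complex snapshots, but any $m\geq1$ is allowed. We call $u_y=a_y/|a_y|$ the direction of $y$.

Only the local density of the frequencies will matter. Fix $\Delta>1$ and $R\geq2$. Let $\mcy(\Delta,R)$ consist of all $\frac1{RN}$-separated sets $Y\subset\T$ with
\[ \#(Y\cap I)\leq \frac{N|I|}{\Delta}+R\qquad\text{for every arc }I. \]
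This class contains all $\Delta/N$-separated sets and their sufficiently small perturbations. Let $\mcs(\Delta,R)$ be the set of sums $f$ with $Y^f\in\mcy(\Delta,R)$.

Let $f,g\in\mcs(\Delta,R)$ have amplitudes $a$ and $b$. We match $y\in Y^f$ with $y^*\in Y^g$ if $|y-y^*|<\frac1{2RN}$. Each frequency has at most one partner. Following \cite{Die}, we measure the error by
\[ \err(f,g)^2=\sum_{y\text{ matched}}\Big(|a_y-b_{y^*}|^2+N^2|y-y^*|^2|a_y|^2\Big)+\sum_{y\text{ unmatched}}|a_y|^2+\sum_{y'\text{ unmatched}}|b_{y'}|^2 . \]
Put $\rho_Y(x)=\min\{1,N\dist(x,Y)\}$. The global and local condition numbers $\kappa(f)$ and $\kappa_y(f)$ are the smallest constants in $[0,\infty]$ with
\[ \err(f,g)\leq\kappa(f)\|f-g\|_N,\qquad |a_y|\rho_{Y^g}(y)\leq\kappa_y(f)\|f-g\|_N \]
for all $g\in\mcs(\Delta,R)$. The competitor $g$ need not be close to $f$, and its amplitudes and number of terms are free.

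In the \emph{random model}, $Y^f=Y\in\mcy(\Delta,R)$ is deterministic and the $u_y$ are independent with law $\nu$ on the unit sphere of $\R^m$. The moduli $|a_y|>0$ are arbitrary and may depend on the directions. We will use that
\begin{equation}\label{eqCompact}
\lim_{r\to0}\ \sup_{\dim E=j}\nu\{u:\dist(u,E)\leq r\}=\max_{\dim E=j}\nu(E).
\end{equation}
To see this, take $r_i\to0$ and almost extremal $E_i$, and pass to a subsequence with $E_i\to E$. Every neighborhood of $E$ then has mass at least the left-hand side, and so has $E$. In particular, the maximum in \eqref{eqTheta} is attained. We call $\nu$ \emph{regular} if, for some $C,\alpha>0$,
\[ \nu\{u:\dist(u,E)\leq t\}\leq Ct^\alpha\qquad\text{whenever }t>0\text{ and }\dim E<d. \]

Now let $M=\#Y$ and fix a subspace $E$. About $\nu(E)M$ amplitudes lie in $E$. Move their frequencies, and add vectors from $E$ to all amplitudes. This involves about $M(\nu(E)+\dim E)$ real parameters, while the samples change in a real space of dimension $N\dim E$. So one can expect uniqueness only if $N/M\geq1+\theta$. For $\theta=1/(2K)$ this is the bound of Wax and Ziskind \cite{WZ} for almost sure identifiability. In exact arithmetic it is reached by forward-backward spatial smoothing, see \cite{PK,YST}. A similar gain over finite fields is known for interleaved Reed--Solomon codes \cite{BKY}.

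These results say that a certain matrix has full rank. They leave open whether its smallest singular value is exponentially small. The multi-snapshot error bounds in \cite{LZGL,HL} assume an invertible empirical amplitude covariance, which requires $K\geq M$. Yang \cite{Yan} gives nonasymptotic bounds for ESPRIT with spatial smoothing, using eigenvalue estimates for Hadamard products. To our knowledge, stability at the counting bound was not known when $K$ is fixed and $M$ is proportional to $N$, even for $K=1$ and uniform phases. Theorem \ref{thmMain} provides it for every law $\nu$, including the discrete alphabets used in communications.

\section{Localizing Polynomials and Stability}\label{secLoc}

For $0<\lambda<1$ let $\ell(\lambda)=\lfloor\lambda N/2\rfloor$. For a trigonometric polynomial $p(x)=\sum_hp_h\ex(hx)$ of degree at most $n$, put $\|p\|_*^2=N\int_\T|p|^2$. Then
\[ \sup|p|\leq\sum_h|p_h|\leq\|p\|_* . \]
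Given $Y$ and unit vectors $u_y$, the central object is the matrix
\[ \Gamma_\ell(Y)=\frac1N\Big(\langle u_y,u_{y'}\rangle D_\ell(y-y')\Big)_{y,y'\in Y},\qquad D_\ell(x)=\sum_{|k|\leq\ell}\ex(kx). \]
It is the Gram matrix of $m$ stacked Vandermonde matrices whose columns are weighted by the coordinates of the $u_y$. For $w\in\C^Y$ we write
\[ F_w(k)=\sum_{y\in Y}w_yu_y\ex(yk),\qquad [w]_\ell^2=w^*\Gamma_\ell(Y)w=\frac1N\sum_{|k|\leq\ell}|F_w(k)|^2 . \]
The vector $pw=(p(y)w_y)_y$ satisfies $F_{pw}(k)=\sum_hp_hF_w(k+h)$. Hence
\begin{equation}\label{eqFilter}
|F_{pw}(0)|\leq\|p\|_*[w]_{\deg p},\qquad [pw]_\ell\leq\Big(\sum_h|p_h|\Big)[w]_{\ell+\deg p}.
\end{equation}

Our starting point is the following known inequality. The upper bound is Selberg's, see \cite{Vaa}. The lower bound is \cite[Theorem 3.2]{Die}, which refines \cite{Moi}.

\begin{theorem}
If $Z\subset\T$ is $q$-separated, $0<q\leq1$, then
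\[ \Big(2\ell+2-\frac1q\Big)\|w\|_2^2\leq\sum_{|k|\leq\ell}\Big|\sum_{z\in Z}w_z\ex(zk)\Big|^2\leq\Big(2\ell+\frac1q\Big)\|w\|_2^2 . \]
\end{theorem}

Together with duality, it has two consequences.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $2\ell-1/q\geq\varepsilon N$, every $v\in\C^Z$ has an interpolant $p$ of degree at most $\ell$ with $\|p\|_*^2\leq\|v\|_2^2/\varepsilon$. It depends linearly on $v$ and is real for real $v$.
\item\label{P2} If $Y\in\mcy(\Delta,R)$, then $[w]_n\lesssim\|w\|_2$, and $\sum_{y\in Y}|p(y)|^2\lesssim\|p\|_*^2$ whenever $\deg p\leq n$.
\end{enumerate}

The next lemma is a periodic form of Beurling's interpolation theorem. The product construction in its proof is classical, see \cite{KL}.

\begin{lemma}\label{lemPeak}
Let $1/\Delta<\lambda<1$ and $Y\in\mcy(\Delta,R)$.
\begin{enumerate}[label=(\alph*)]
\item For every $x\in\T$ there is a real polynomial $p$ of degree at most $\ell(\lambda)$ with $\|p\|_*\leq1$, $p|_Y=0$ and $p(x)\gtrsim\rho_Y(x)$.
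\item For all $w\in\C^Y$ we have $\frac1N\sum_{|k|\leq\ell(\lambda)}\big|\sum_yw_y\ex(yk)\big|^2\gtrsim\|w\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose an integer $b>R$ with $b/((b-R)\Delta)<\lambda$, put $q=(b-R)\Delta/N$, and let $\varepsilon>0$ be small. List the points of $Y$ at distance at least $q$ from $x$ in cyclic order, starting at $x$. Split them into $b$ classes according to their index modulo $b$. By the density condition, each class together with $x$ is $q$-separated. Thus \ref{P1} gives a real polynomial of degree $\lceil(1/q+\varepsilon N)/2\rceil$ and bounded norm that vanishes on the class and equals $1$ at $x$.

At most $2b$ points $y$ remain. For each of them take the factor $\sin(2\pi\lfloor\varepsilon N\rfloor(\cdot-y))$. If $\varepsilon Nq\leq1/4$, its modulus at $x$ is $\gtrsim N|x-y|$. This is $\gtrsim1$ for all but the nearest point. The product of all these polynomials has degree at most $b/(2q)+3b\varepsilon N+b\leq\ell(\lambda)$. A constant multiple of it has the required properties.

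(b) Apply (a), with a slightly smaller $\lambda$, to $Y\setminus\{y\}$ and $x=y$. Multiply by a Fej\'er kernel centered at $y$ that uses up the remaining degree. After normalization we get $p^y$ with $p^y(y')=\delta_{yy'}$ on $Y$ and $|p^y(x)|\lesssim(1+N|x-y|)^{-2}$. Since $\sum_y|p^y|\lesssim1$ and $N\int|p^y|\lesssim1$, the polynomial $p=\sum_y\overline{w_y}p^y$ has $\|p\|_*\lesssim\|w\|_2$. Now apply the Cauchy--Schwarz inequality to $\|w\|_2^2=\sum_kp_k\sum_yw_y\ex(yk)$.
\end{proof}

We now divide the samples. A fraction slightly larger than $1/\Delta$ serves to annihilate the competitor, and the rest serves to observe $f$. This is the principle behind spatial smoothing. Define
\[ \gamma=\sup_{w\neq0}\frac{\|w\|_2}{[w]_\ell}=\lambda_{\min}(\Gamma_\ell(Y))^{-1/2}, \]
and let $\gamma_y$ be the smallest constant with $|w_y|\leq\gamma_y[w]_\ell$ for all $w$.

\begin{theorem}\label{thmRed}
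Let $0<\lambda<1-1/\Delta$ and $f\in\mcs(\Delta,R)$. Form $\gamma$ and $\gamma_y$ from the frequencies and directions of $f$, with $\ell=\ell(\lambda)$. Then
\[ \kappa(f)\lesssim\gamma,\qquad\kappa_y(f)\lesssim\gamma_y . \]
\end{theorem}

\begin{proof}
Let $g\in\mcs(\Delta,R)$. Let $p^1,p^2,\dots$ be a $\|\cdot\|_*$-orthonormal basis of the real polynomials of degree at most $n-\ell$ that vanish on $Y^g$. Lemma \ref{lemPeak}(a) gives $\sum_ip^i(y)^2\gtrsim\rho_{Y^g}(y)^2$. The vectors $w^i=(|a_y|p^i(y))_{y\in Y^f}$ satisfy
\[ F_{w^i}(k)=\sum_hp^i_h\,(f-g)(k+h),\qquad|k|\leq\ell. \]
By Bessel's inequality, $\sum_i|F_{w^i}(k)|^2\leq\|f-g\|_N^2$ for each such $k$. Hence $\sum_i[w^i]_\ell^2\leq\|f-g\|_N^2$. This proves $\kappa_y(f)\lesssim\gamma_y$, and also
\[ Q^2:=\sum_{y\in Y^f}|a_y|^2\rho_{Y^g}(y)^2\lesssim\gamma^2\|f-g\|_N^2 . \]
The quantity $Q$ controls the frequency errors and the unmatched terms of $f$.

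Let $\tilde f=\sum_{y\text{ matched}}a_y\ex(y^*\cdot)$. Expand $\ex((y^*-y)k)$ in its power series and apply \ref{P2} to each term, and also to the unmatched part of $f$. This gives $\|f-\tilde f\|_N\lesssim Q$. The sum $\tilde f-g$ has its frequencies in $Y^g$. By Lemma \ref{lemPeak}(b), its amplitudes have Euclidean norm $\lesssim Q+\|f-g\|_N$. They are exactly the remaining terms of $\err(f,g)$. As $\gamma\geq1$, the claim follows.
\end{proof}

\begin{remark}
If $\Delta>2$, we may take $\lambda>1/\Delta$. Lemma \ref{lemPeak}(b), applied to each coordinate, then gives $\kappa(f)\lesssim1$ for all amplitudes. If $\Delta<2$, the matrix $(D_\ell(y-y'))$ can have a kernel of dimension proportional to $N$. The invertibility of $\Gamma_\ell$ must then come from the directions.
\end{remark}

\section{Singular Value Estimates of Randomly Weighted Vandermonde Matrices}\label{secSing}

We first consider sets of at most $W$ frequencies and show that an eigenvalue below $e^{-\delta W}$ is unlikely, however small $\delta>0$ is. This is exactly what is needed to join such sets by a localizing polynomial, whose tails are exponentially small in $W$.

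The first step is deterministic: one small eigenvalue produces many when a few samples are dropped. The use of a vector with many large entries is inspired by \cite{RV}, and the factors in the proof are of the kind used in \cite{LL}. Below, $W_0$ always denotes a sufficiently large constant.

\begin{lemma}\label{lemMany}
Let $0<\lambda_1<\lambda<1$ and $0<\delta\leq1$. There is $c_1>0$ with the following property. Let $W_0\leq W\leq\sqrt N$, let $Z\in\mcy(\Delta,R)$ have at most $W$ points, and put $\tau=e^{-\delta W/2}$. Then, for arbitrary directions,
\[ \lambda_{\min}(\Gamma_{\ell(\lambda)}(Z))<e^{-\delta W}\quad\Longrightarrow\quad-\log\det\big(\tau I+\Gamma_{\ell(\lambda_1)}(Z)\big)\geq c_1W^2 . \]
\end{lemma}

\begin{proof}
Write $\ell=\ell(\lambda)$ and $\ell_1=\ell(\lambda_1)$, and take a unit vector $w$ with $[w]_\ell\leq\tau$. Let $r=\lceil\varepsilon W\rceil$, with $\varepsilon$ chosen below. Let $B$ consist of the $\min\{r,\#Z\}$ points with the largest $|w_y|$, and let $x$ carry the largest entry.

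Put $k=\lfloor\ell/(2r)\rfloor\gtrsim N/r$. For $y\in B\setminus\{x\}$ consider
\[ \tfrac12\big(1-\ex(k_y(\cdot-y))\big),\qquad k_y=\min\Big\{k,\Big\lfloor\frac1{2|x-y|}\Big\rfloor\Big\}. \]
This factor is bounded by $1$, vanishes at $y$, and has modulus at least $\min\{2k|x-y|,\frac12\}$ at $x$. The $i$th nearest $y$ has $|x-y|\geq i/(2RN)$, so this modulus is $\gtrsim i/r$. Multiply all the factors with $D_{\lfloor\ell/2\rfloor}(\cdot-x)/D_{\lfloor\ell/2\rfloor}(0)$. The result $p$ has degree at most $\ell$, vanishes on $B\setminus\{x\}$, and satisfies
\[ |p|\leq1,\qquad\|p\|_*\lesssim1,\qquad|p(x)|\geq c^rr!/r^r\geq e^{-C_1r}, \]
where $C_1\geq1$ does not depend on $\varepsilon$. By \eqref{eqFilter},
\[ W^{-1/2}e^{-C_1r}\leq|w_xp(x)|\leq C\tau+\sum_{y\notin B}|w_y| . \]
Take $\varepsilon=\delta/(16C_1)$. Then some $y\notin B$ has $|w_y|\geq e^{-\delta W/8}$. Consequently $\#B=r$, and the same lower bound holds on all of $B$.

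Select a $(\ell-\ell_1)^{-1}$-separated subset $B'\subset B$ with $\#B'\gtrsim r$. For $v\in\C^{B'}$ let $p^v$ be the interpolant of degree $\ell-\ell_1$ from \ref{P1}. Then
\[ \|p^vw\|_2\geq e^{-\delta W/8}\|v\|_2,\qquad[p^vw]_{\ell_1}\lesssim\tau\|v\|_2, \]
the latter by \eqref{eqFilter}. So $\Gamma_{\ell_1}(Z)$ has at least $\#B'$ eigenvalues below $Ce^{-3\delta W/4}\leq\tau$. All its eigenvalues are at most $W$. The determinant is therefore at most $(2\tau)^{\#B'}(1+W)^W$.
\end{proof}

From now on the directions are random. We treat three cases at once.
\begin{center}
\begin{tabular}{llll}
Case I: & $\nu$ arbitrary, & $\vartheta_0=\theta$, & $\beta=1$.\\
Case II: & $\nu$ arbitrary, & $\vartheta_0=1/d$, & $\beta=1$.\\
Case III: & $\nu$ regular, & $\vartheta_0=1/d$, & $\beta=2$.
\end{tabular}
\end{center}
Failure probabilities will have the form $e^{-cW^\beta}$. In Case II, each such bound is asserted for \emph{every} $c>0$, with $W_0$ depending on $c$.

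The next lemma is the only place where $\nu$ enters. Inequalities of this kind, under conditions on the mass of subspaces, are familiar from the rank one Brascamp--Lieb inequality \cite{Bar}.

\begin{lemma}\label{lemBL}
Let $\vartheta_0<\vartheta\leq1$ or $\vartheta_0=\vartheta=1$. Let $\eta>0$ and $W\geq W_0$. Suppose that $G_j$ are at most $W$ deterministic symmetric $m\times m$ matrices with $e^{-W/2}I\leq G_j\leq2I$, and that $u_j$ are independent with law $\nu$. Then, with probability at least $1-e^{-cW^\beta}$,
\[ -\sum_j\log\langle G_ju_j,u_j\rangle\leq-\vartheta\sum_j\log\det G_j+\eta W^2 . \]
\end{lemma}

\begin{proof}
Halving the matrices changes both sides by $O(W)$. We may thus assume $e^{-W}I\leq G_j\leq I$, so that every term $-\log\langle G_ju_j,u_j\rangle$ lies in $[0,W]$. Let $G$ be one of the matrices.

In Case I, \eqref{eqCompact} gives $r\in(0,1)$ with $\nu\{\dist(u,E)\leq r\}\leq\vartheta\dim E$ for all $E$. For $\vartheta=1$ this is trivial. Let $E_t$ be spanned by the eigenvectors of $G$ with eigenvalue below $e^{-t}$. Since $\langle Gu,u\rangle\geq e^{-t}\dist(u,E_t)^2$,
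\[ \Pr\big(-\log\langle Gu,u\rangle>t+2\log(1/r)\big)\leq\vartheta\dim E_t . \]
Integration over $t>0$ yields $\E[-\log\langle Gu,u\rangle]\leq-\vartheta\log\det G+2\log(1/r)$. By Hoeffding's inequality, the sum exceeds its mean by $\eta W^2/2$ with probability at most $e^{-\eta^2W/2}$.

In the other cases, let $E_G$ be spanned by eigenvectors for the $d-1$ smallest eigenvalues. The $d$th smallest eigenvalue is at least $(\det G)^{1/d}$. Hence
\[ -\log\langle Gu,u\rangle\leq-\vartheta\log\det G+\min\{W,-2\log\dist(u,E_G)\}. \]
In Case II, $\pi(r)=\sup_{\dim E<d}\nu\{\dist(u,E)\leq r\}$ tends to zero with $r$, by \eqref{eqCompact}. With probability at least $1-2^W\pi(r)^{\eta W/2}$, at most $\eta W/2$ of the distances are below $r$. The minima then add up to at most $\eta W^2/2+2W\log(1/r)$. A small $r$ gives any prescribed $c$.

In Case III, $\E\dist(u,E_G)^{-\alpha/2}\leq C$. By Markov's inequality, the minima add up to more than $\eta W^2/2$ with probability at most $C^We^{-\alpha\eta W^2/8}$.
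\end{proof}

We come to the main step. The frequencies are added in batches. A batch could be removed altogether by spending some samples on a polynomial that vanishes on it. We show that, for the purpose of bounding the determinant, only a fraction $\vartheta$ of the batches has to be paid for in this way.

\begin{lemma}\label{lemDet}
Let $\vartheta_0/\Delta<\lambda_1<1$, $0<\delta\leq1$ and $\eta>0$. Let $W$, $Z$ and $\tau$ be as in Lemma \ref{lemMany}. Then
\[ \Pr\Big(-\log\det\big(\tau I+\Gamma_{\ell(\lambda_1)}(Z)\big)>\eta W^2\Big)\leq e^{-cW^\beta}. \]
\end{lemma}

\begin{proof}
Choose $\vartheta$ as in Lemma \ref{lemBL} and $\vartheta'$ with $\vartheta<\vartheta'<\lambda_1\Delta$. Fix an integer $b$ so large that $H=\lceil\vartheta'b\rceil$ satisfies
\[ H<\lambda_1\Delta b,\qquad\Pr(\Bin(b,\vartheta)\geq H)\leq\eta/2, \]
where $\Bin$ denotes a binomial variable. Put $\ell'=\ell(\lambda_1/H)$ and $\eta'=\eta/(4b)$.

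Order $Z\subset[0,1)$ and split it by the index modulo $b$ into $T_1,\dots,T_b$. Each $T_i$ belongs to $\mcy(b\Delta,R+2)$. As $\lambda_1/H>1/(b\Delta)$, Lemma \ref{lemPeak} applies to $T_i$ with degree $\ell'$. For $0\leq i\leq b$ and $0\leq h\leq H$ define
\[ \Phi(i,h)=-\log\det\big(\tau I+\Gamma_{\ell(\lambda_1)-h\ell'}(T_1\cup\dots\cup T_i)\big). \]
We claim that for $i\geq1$ and $h<H$, with probability at least $1-e^{-cW^\beta}$,
\begin{equation}\label{eqRec}
\Phi(i,h)\leq(1-\vartheta)\Phi(i-1,h)+\vartheta\,\Phi(i-1,h+1)+2\eta'W^2 .
\end{equation}

Write $S=T_1\cup\dots\cup T_{i-1}$, $T=T_i$ and $L=\ell(\lambda_1)-h\ell'\geq\ell'$. We express Schur complements as conditional covariances of auxiliary Gaussian variables, with the directions held fixed. Let $X$ be a standard Gaussian element of the space of $\R^m$-valued polynomials of degree at most $L$, with norm $\|\cdot\|_*$. Put $X_y=X(y)+\sqrt\tau\,\xi_y$, with independent standard Gaussian $\xi_y\in\R^m$. The variables $\langle X_y,u_y\rangle$ have covariance matrix $\tau I+\Gamma_L$. Let $\Psi$ be minus the logarithm of the determinant of the joint covariance of
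\[ (\langle X_x,u_x\rangle)_{x\in S}\qquad\text{and}\qquad(X_y)_{y\in T}. \]
We factor this determinant in two orders.

\emph{First $S$, then $T$.} For $y\in T$, let $G_y$ be the covariance of $X_y$ given the variables indexed by $S$ and all $X_{y'}$ with $y'\in T$, $y'<y$. Then $\tau I\leq G_y\leq2I$, and $G_y$ depends only on the directions in $S$. We have
\[ \Psi-\Phi(i-1,h)=-\sum_{y\in T}\log\det G_y,\qquad\Phi(i,h)-\Phi(i-1,h)\leq-\sum_{y\in T}\log\langle G_yu_y,u_y\rangle . \]
The inequality holds because conditioning on $\langle X_{y'},u_{y'}\rangle$ instead of $X_{y'}$ can only increase a variance. Lemma \ref{lemBL}, applied conditionally on the directions in $S$, gives with the required probability
\begin{equation}\label{eqFirst}
\Phi(i,h)\leq(1-\vartheta)\Phi(i-1,h)+\vartheta\Psi+\eta'W^2 .
\end{equation}

\emph{First $T$, then $S$.} By Lemma \ref{lemPeak}(b), the covariance of $(X_y)_{y\in T}$ is at least $cI$. Given these vectors, the variables indexed by $S$ have covariance at least $\tau I+\Sigma$, where
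\[ w^T\Sigma w=\sup\Big\{\Big(\sum_{x\in S}w_x\langle p(x),u_x\rangle\Big)^2:\ \deg p\leq L,\ p|_T=0,\ \|p\|_*\leq1\Big\}. \]
Indeed, $\tau I+\Sigma$ is their covariance given all $X(y)$ and $\xi_y$ with $y\in T$.

For $x\in S$, Lemma \ref{lemPeak}(a) provides a real $p^x$ of degree at most $\ell'$ with $|p^x|\leq1$, $p^x|_T=0$ and $p^x(x)\gtrsim1$. Consider $\phi=W^{-1}\sum_xt_xp^x$ with independent $t_x$, uniform in $[-1,1]$. For each $x$, the event $|\phi(x)|<p^x(x)/(2W^2)$ has probability at most $1/(2W)$. Hence some choice satisfies
\[ |\phi|\leq1,\qquad\phi|_T=0,\qquad|\phi|\gtrsim W^{-2}\text{ on }S. \]
Restrict the supremum to products $\phi p$ with $\deg p\leq L-\ell'$ and $\|p\|_*\leq1$. With $D=\operatorname{diag}(\phi(x))_{x\in S}$ we obtain
\[ \tau I+\Sigma\geq D\big(\tau I+\Gamma_{L-\ell'}(S)\big)D . \]
Thus $\Psi\leq\Phi(i-1,h+1)+CW\log W$. Together with \eqref{eqFirst}, this proves \eqref{eqRec}.

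There are only $bH$ inequalities \eqref{eqRec}, so we may assume that all of them hold. Moreover, $\Phi(0,h)=0$ and $\Phi(i,H)\leq W\log(1/\tau)\leq W^2$. Induction on $i$ gives
\[ \Phi(i,h)\leq\big(\Pr(\Bin(i,\vartheta)\geq H-h)+2i\eta'\big)W^2 . \]
In particular, $\Phi(b,0)\leq\eta W^2$.
\end{proof}

We can now estimate the smallest singular value for the whole frequency set.

\begin{theorem}\label{thmSing}
Let $\vartheta_0/\Delta<\lambda<1$, $\ell=\ell(\lambda)$ and $Y\in\mcy(\Delta,R)$. For $W_0\leq W\leq N^{1/3}$ and every $y\in Y$,
\[ \Pr(\gamma>e^W)\leq Ne^{-cW^\beta},\qquad\Pr(\gamma_y>e^W)\leq Ce^{-cW^\beta}. \]
\end{theorem}

\begin{proof}
Choose $\vartheta_0/\Delta<\lambda_1<\lambda_2<\lambda$. Put $\ell_2=\ell(\lambda_2)$ and $\varepsilon=(\lambda-\lambda_2)/3$. For $W_0\leq W\leq\sqrt N/3$ define
\[ J=\lfloor\varepsilon W/2\rfloor,\qquad k=\lfloor\varepsilon N/J\rfloor,\qquad\psi=\Big(\frac{D_k}{2k+1}\Big)^J . \]
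The polynomial $\psi$ has degree at most $\ell-\ell_2$ and nonnegative coefficients with sum $1$. Furthermore,
\[ |\psi(x)|\leq\min\Big\{1,\Big(\frac W{4N|x|}\Big)^J\Big\},\qquad\|\psi\|_*^2\lesssim W. \]
Write $\psi^y=\psi(\cdot-y)$. The window $Z=\{z\in Y:N|z-y|\leq W\}$ has at most $3W$ points. Call $(y,W)$ \emph{good} if $\lambda_{\min}(\Gamma_{\ell_2}(Z))\geq4^{-J}$. Lemmas \ref{lemMany} and \ref{lemDet}, with size $3W$, $\delta=\varepsilon/6$ and $\eta=c_1/2$, show that this fails with probability at most $e^{-cW^\beta}$.

If $(y,W)$ is good, apply the eigenvalue bound to the restriction of $\psi^yw$ to $Z$, and \ref{P2} to the rest. For all $w\in\C^Y$ this gives
\begin{equation}\label{eqLocal}
|w_y|\leq2^J[\psi^yw]_{\ell_2}+C2^{-J}\bigg(\sum_{N|z-y|>W}\Big(\frac W{N|z-y|}\Big)^{2J}|w_z|^2\bigg)^{1/2}.
\end{equation}

Suppose first that $(y,W)$ is good for all $y\in Y$. There are at most $N$ such points. The expression $F_{\psi^yw}(j)=\sum_h\psi_h\ex(-hy)F_w(j+h)$ is a polynomial in $y$. Applying \ref{P2} and summing over $j$, we find
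\[ \sum_{y\in Y}[\psi^yw]_{\ell_2}^2\lesssim\|\psi\|_*^2[w]_\ell^2\lesssim W[w]_\ell^2 . \]
Squaring and summing \eqref{eqLocal} now yields
\[ \|w\|_2^2\lesssim W4^J[w]_\ell^2+W4^{-J}\|w\|_2^2 . \]
The last term can be absorbed, and $\gamma\leq e^W$ follows.

For the second bound, fix $y$ and choose $\Lambda$ with $c\Lambda\geq2$. Put $W_x=W+\Lambda\log(1+N|x-y|)$. All pairs $(x,W_x)$ with $x\in Y$ are good, except with probability at most
\[ \sum_{x\in Y}e^{-cW_x^\beta}\leq e^{-cW^\beta}\sum_{x\in Y}(1+N|x-y|)^{-2}\lesssim e^{-cW^\beta}. \]
Given $w$, let $x$ maximize $|w_x|(1+N|x-y|)^{-\Lambda}$. Then $|w_z|\leq|w_x|(1+N|z-x|)^\Lambda$ for all $z$. Use \eqref{eqLocal} for $(x,W_x)$, with the corresponding $J$. Its last term is at most $C2^{-J}W_x^{\Lambda+1/2}|w_x|\leq|w_x|/2$. By \eqref{eqFilter},
\[ |w_x|\leq2^{J+1}[w]_\ell\leq e^{W_x}[w]_\ell . \]
Finally, $|w_y|\leq|w_x|(1+N|x-y|)^{-\Lambda}\leq e^W[w]_\ell$.
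\end{proof}

\section{Well-posedness and Error Estimates}\label{secWell}

The two preceding sections combine to the main result.

\begin{theorem}\label{thmMain}
Fix $m$, $\nu$, $\Delta$, $R$ and $A>0$, and let $N$ be large. Let $f$ follow the random model with any $Y\in\mcy(\Delta,R)$. Each of the following bounds holds with probability at least $1-N^{-A}$.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta>1+\theta$, then $\kappa(f)\leq N^C$.
\item If $\Delta>1+1/d$ and $\varepsilon>0$ is fixed, then $\kappa(f)\leq N^\varepsilon$.
\item If $\Delta>1+1/d$ and $\nu$ is regular, then $\kappa(f)\leq e^{C\sqrt{\log N}}$.
\end{enumerate}
Moreover, for each $y\in Y$ and $1\leq t\leq N$, the probability that $\kappa_y(f)>t$ is at most $Ct^{-c}$ in case (a) and at most $Ce^{-c\log^2t}$ in case (c).
\end{theorem}

\begin{proof}
The three statements correspond to Cases I, II and III. In each of them $\Delta>1+\vartheta_0$, so there is $\lambda$ with
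\[ \vartheta_0/\Delta<\lambda<1-1/\Delta . \]
Theorems \ref{thmRed} and \ref{thmSing} both apply. For the global bounds take $W=((A+1)c^{-1}\log N)^{1/\beta}$, recalling that $c$ is arbitrarily large in Case II. For the local bounds take $W=\log t-C$.
\end{proof}

The local bounds do not involve $N$. So as soon as $\Delta>1+\theta$, a typical frequency has a bounded condition number, as it has for $\Delta>2$.

\textbf{Sharpness}: Both thresholds and the order $\sqrt{\log N}$ are optimal. The lower bounds on $\kappa$ come from rare runs of aligned amplitudes, in the same way as Lifshitz tails of random operators come from rare regions \cite{Kir}.

\begin{theorem}\label{thmSharp}
Let $\Delta>1$ and $M=\lfloor N/\Delta\rfloor$. Let $f$ follow the random model with $Y=\{j\Delta/N:0\leq j<M\}$. The following statements hold with probability tending to one.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta<1+\theta$, then $f$ lies on a manifold of dimension at least $cN$ of sums in $\mcs(\Delta,R)$ that all have the same samples.
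\item If $\Delta<1+1/d$, then $\kappa(f)\geq N^c$.
\item If $\Delta<2$, then $\kappa(f)\geq e^{c\sqrt{\log N}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\nu(E)=\theta\dim E>0$, and put $Y_E=\{y:u_y\in E\}$. As in Section \ref{secCount}, move the frequencies in $Y_E$ and add vectors from $E$ to all amplitudes. The change of the samples is a smooth map from $M\dim E+\#Y_E$ real parameters to the conjugate symmetric sequences with values in $E+iE$. The target has real dimension $N\dim E$. With high probability, the first number exceeds the second by $cN$. By the implicit function theorem, it suffices to show that the differential at $f$ is onto.

If it is not, there is a nonzero $E$-valued polynomial $p$ of degree at most $n$ with $p|_Y=0$ and $\langle p'(y),u_y\rangle=0$ on $Y_E$. Factoring out these zeros gives a nonzero algebraic polynomial $Q$, of degree less than $N-M$ and with coefficients in $E+iE$, such that
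\begin{equation}\label{eqQ}
u_y^TQ(\ex(y))=0\qquad\text{if }y\in Y_E .
\end{equation}
Enumerate $Y$ as $y_1,\dots,y_M$. Let $h(i,L)$ be the complex dimension of the space of $Q$ of degree less than $L$ that satisfy \eqref{eqQ} for $y_1,\dots,y_i$. Their values at $\ex(y_{i+1})$ form a space $V$. Division by $z-\ex(y_{i+1})$ shows that $\dim V=h(i,L)-h(i,L-1)$.

The vectors of $E$ that annihilate $V$ form a real subspace $E_0$ of dimension at most $\dim E-\dim V$. The next condition lowers $h$ with probability $\nu(E)-\nu(E_0)\geq\theta\dim V$. Therefore
\[ \E h(i+1,L)\leq(1-\theta)\E h(i,L)+\theta\,\E h(i,L-1). \]
Since $h(0,L)=\max\{L,0\}\dim E$, we obtain
\[ \E h(M,N-M)\leq mN\Pr(\Bin(M,\theta)<N-M). \]
This tends to zero, because $N-M=(\Delta-1)M+O(1)$ and $\Delta-1<\theta$.

(b), (c) Let $E$ be a subspace with $\Delta<1+1/\dim E$, and put $q=\Delta/N$. Suppose that a run of frequencies $y_j=y_0+jq$, $|j|\leq W$, has directions $u_j$ within $e^{-W}$ of $E$. We show that $\kappa(f)\geq e^{cW}$ for large $W$.

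Let $u_j'$ be the projection of $u_j$ onto $E$. For $v_j\in E$ and $s_j\in\R$ put
\[ F(t)=\sum_{|j|\leq W}\big(v_j+2\pi it\,s_ju_j'\big)\ex(jt). \]
Let $\Omega=2(1+\varepsilon)W$, and require that $F$ vanishes at all $x\in\Omega^{-1}\Z$ with $|x|\leq\Delta/2+\varepsilon$. As $F(-t)=\overline{F(t)}$, these are at most $((\Delta+2\varepsilon)\Omega+1)\dim E$ real conditions. For small $\varepsilon$, this is less than the number $(2W+1)(\dim E+1)$ of unknowns. Take a solution $(v,s)$ of norm one. Then $|F(t)|\lesssim W(1+|t|)$.

Let $J=\lfloor\varepsilon^2W\rfloor$ and $S(x)=\sinc^J(2\varepsilon Wx/J)$, where $\sinc x=\sin(\pi x)/(\pi x)$. The function $F\cdot S(t-\cdot)$ is square integrable with spectrum in $[-\Omega/2,\Omega/2]$. The sampling theorem gives
\[ F(t)=\sum_{x\in\Omega^{-1}\Z}F(x)S(t-x)\sinc(\Omega(t-x)). \]
For $|t|\leq\Delta/2$ only terms with $|t-x|>\varepsilon$ remain, and $|S(x)|\leq(\varepsilon/(2\pi|x|))^J$. Thus $|F(t)|\leq e^{-cW}$ for these $t$.

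Let $g_\zeta$ arise from $f$ by adding $\zeta v_j$ to $a_{y_j}$ and $\zeta qs_j/|a_{y_j}|$ to $y_j$. For small $\zeta>0$ we have $g_\zeta\in\mcs(\Delta,R)$ and $\err(f,g_\zeta)\geq\zeta$. On the other hand,
\[ \frac{\partial}{\partial\zeta}g_\zeta(k)\Big|_{\zeta=0}=\ex(y_0k)F(qk)+O(We^{-W}),\qquad|qk|\leq\Delta/2. \]
Letting $\zeta\to0$ proves $\kappa(f)\geq e^{cW}$.

It remains to find a run. For (b), take $\dim E=d$ with $\nu(E)>0$. A given run qualifies with probability at least $e^{-CW}$. For (c), cover the sphere by $Ce^{mW}$ caps of radius $e^{-W}$, and let $E$ be the line through the center of the heaviest cap. A given run qualifies with probability at least $e^{-CW^2}$. With $W=\lfloor c\log N\rfloor$ and $W=\lfloor c\sqrt{\log N}\rfloor$ respectively, these probabilities are at least $N^{-1/2}$. There are $\gtrsim N/W$ disjoint runs, so one of them qualifies with probability tending to one.
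\end{proof}

\textbf{A posteriori bounds}: Theorem \ref{thmRed} is deterministic, and $\gamma$ can be computed from an estimate $g\in\mcs(\Delta,R)$. This gives $\err(g,f)\lesssim\gamma\|f-g\|_N$ for every $f\in\mcs(\Delta,R)$, whether or not its amplitudes are random.

\textbf{A tractable method}: The same quantity controls MUSIC with forward-backward smoothing. The argument is the usual perturbation analysis, compare \cite{LF}. Suppose that $M=\#Y^f$ is known and that we observe $f+\eta$. With $\ell=\ell(\lambda)$, form
\[ \mathcal H(f+\eta)=\frac1N\big((f+\eta)(h+k)^T\big)_{|h|\leq n-\ell,\ |k|\leq\ell},\qquad v(x)=N^{-1/2}\big(\ex(hx)\big)_{|h|\leq n-\ell}. \]
Let $\tilde P$ project onto the $M$ leading left singular vectors of this matrix. Choose $x_1,\dots,x_M$ successively, each minimizing $\|(I-\tilde P)v(x)\|_2$ among the points at distance at least $\frac1{2RN}$ from the earlier ones.

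\begin{corollary}
In the setting of Theorem \ref{thmRed}, let
\[ \omega=\frac{\gamma}{\min_y|a_y|}\ \max_{x\in\T}\Big|\frac1N\sum_{|k|\leq n}\eta(k)\ex(kx)\Big| . \]
If $\omega\leq c$, then $Y^f$ can be enumerated so that $\max_j|x_j-y_j|\lesssim\omega/N$.
\end{corollary}

\begin{proof}
We have $\mathcal H(f)=V\operatorname{diag}(|a_y|)B$, where $V$ has columns $v(y)$ and $BB^*=\Gamma_\ell(Y^f)$. By Lemma \ref{lemPeak}(b), its $M$th singular value is $\gtrsim\min_y|a_y|/\gamma$. The norm of the block Hankel matrix $\mathcal H(\eta)$ is at most the maximum in the definition of $\omega$. Let $P$ project onto the range of $V$. From $\|(I-\tilde P)\mathcal H(f)\|\leq2\|\mathcal H(\eta)\|$ we get $\|P-\tilde P\|\lesssim\omega$. Lemma \ref{lemPeak}(a) gives $\|(I-P)v(x)\|_2\gtrsim\rho_{Y^f}(x)$.

Suppose that $x_1,\dots,x_{j-1}$ lie at distance less than $\frac1{4RN}$ from distinct frequencies. Any other frequency is admissible in step $j$, and the objective is $\lesssim\omega$ there. Hence $\rho_{Y^f}(x_j)\leq C\omega<\frac1{4R}$. The frequency nearest to $x_j$ is a new one, since $x_j$ is admissible.
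\end{proof}

Minimizing on a grid of mesh $\mu\leq c/N$ adds $O(\mu)$ to the error. For white Gaussian noise of variance $\sigma^2$, the maximum in $\omega$ is $\lesssim\sigma\sqrt{\log N/N}$ with high probability. Suppose that $\Delta>1+1/d$, that $\lambda$ is chosen as for Theorem \ref{thmMain}(b), and that $\sigma/\min_y|a_y|$ is bounded. Then, with high probability, all frequencies are found to accuracy $N^{-3/2+o(1)}$. Up to the factor $N^{o(1)}$, this is the Cram\'er--Rao rate for a single sinusoid.

We have not treated $\Delta$ equal to one of the thresholds, and we have not determined the constants in the exponents. We end with some amplitude models.

\begin{example}
The following statements hold with high probability, the lower bounds for equispaced frequencies.
\begin{enumerate}
\item Let $\nu$ have a bounded density on the unit sphere of $\C^K$. This covers uniform phases for $K=1$ and nondegenerate Gaussian amplitudes with any mean. Then $d=2K$, $\theta=1/(2K)$, and $\nu$ is regular. The resolution limit is $1+1/(2K)$. Between this value and $2$, $\log\kappa$ has the exact order $\sqrt{\log N}$.

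\item Let all amplitudes be independent and uniform in $\{\pm1\pm i\}$. A subspace of dimension $j$ contains at most $2^j$ of the $2^{2K}$ sign vectors, so again $\theta=1/(2K)$. But now $d=1$. The limit is the same as before, while $\log\kappa$ has the exact order $\log N$ between the limit and $2$.

\item Let $K=1$. Suppose that an amplitude is real with probability $s$ and has a uniform phase otherwise. The limit is $1+\max\{s,\frac12\}$. So up to half of the sources may be in phase without changing the limit $3/2$.
\end{enumerate}
\end{example}

\end{document}
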